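# THE NEYMAN–SCOTT BIAS OF MAXIMUM LIKELIHOOD IN SEMIPARAMETRIC MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

Modelling incidental parameters as a sample from an unknown distribution is the classical remedy for the inconsistency of maximum likelihood found by Neyman and Scott. We show that part of the bias remains, and determine its size. Consider replicated normal observations whose $d$-dimensional random means $Z$ have a unimodal density, with ellipsoidal contours of one shape if $d>1$. The maximum likelihood estimator of the variance is asymptotically efficient if and only if $x^dP(|Z|>x)\to0$, and is $\sqrt n$-consistent if and only if this quantity is bounded. If the density has a power tail of index $\alpha$, the estimator falls short of the efficient one by, asymptotically, a positive constant times $n^{-\alpha/(d+\alpha)}$. We also treat general location kernels with a complete sufficient statistic. Under analyticity and regularity conditions, exact least favorable submodels are necessary for any rate of convergence to hold at all mixing distributions.

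*Key words and phrases.* Maximum likelihood, semiparametric model, mixture model, incidental parameters, asymptotic efficiency, heavy tails.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations with density

$$p_{\theta,\eta}(x)=\int p_\theta(x|z)\,d\eta(z),$$

where $\theta$ is Euclidean and nothing is known about $\eta$. Neyman and Scott (1948) showed that fitting a separate $z_i$ to each observation can make the maximum likelihood estimator of $\theta$ inconsistent. Kiefer and Wolfowitz (1956) restored consistency by maximizing $\prod p_{\theta,\eta}(X_i)$ over $(\theta,\eta)$. We write $\hat\theta_n$ for the first component of a measurable maximizer, and ask whether this remedy also gives the right rate and limit distribution.

Van der Vaart (1996) proved that it does in three examples. They share a special feature: at every $\eta$ the efficient score function is the score of a submodel. The same structure underlies the mixture examples in Murphy and Van der Vaart (1996, 2000) and the Bayesian results of Franssen, Nguyen and Van der Vaart (2024). It is absent from the best known example of Neyman and Scott, the common variance of normal samples.

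We show that this feature is more than a device of proof. Suppose that $z$ is a location parameter with a complete sufficient statistic, and that the kernel satisfies the analyticity and regularity conditions of Section 2. Without the feature, $\hat\theta_n$ misses any prescribed rate at a generic mixing distribution. Sufficiency and analyticity can be dropped if fitting separate $z_i$ gives a biased score.

For the normal variance we find the exact boundary among unimodal mixing densities. With scalar means, $\hat\theta_n$ is efficient precisely when $xP(|Z|>x)\to0$, which is the condition for the weak law of large numbers. For Cauchy means, $\sqrt n(\hat\theta_n-\theta)$ has a normal limit with a negative mean. For heavier power tails the rate is slower than $\sqrt n$. In dimension $d$ the critical tail index is $d$, so that from $d=3$ on efficiency can fail for means of finite variance. In all these cases the within-group sample variance is efficient.

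For mixtures with a known kernel, Tierney and Lambert (1984) studied efficiency of plug-in estimators, and Ghosal and Van der Vaart (2001) and Zhang (2009) obtained global Hellinger rates. Adaptation and local bounds appear in Zhang and Volgushev (2026) and in arXiv:2612.29396. These results do not concern a structural parameter. Ritov (2024) gives examples of inconsistency when the variance is mixed as well, in which case the likelihood is unbounded.

We use the optimality conditions of Lindsay (1983b) and, like Polyanskiy and Wu (2020), the analyticity of his gradient function. The bias constant comes from the method of subadditive Euclidean functionals [Steele (1981)], combined with the usual differentiation of limits of convex functions. The main new tool is a local bound on the profile score whose logarithmic factor involves the local density of the data in place of $n$.

Section 2 contains the general result. Section 3 treats the normal model, with proofs completed in Sections 4 and 5.

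**2. A general result.** Let $X=(V,W)$ with $V\in\mathbb R^d$, and let the kernel be $p_\theta(v-z,w)$, $z\in\mathbb R^d$. Here $p_\theta$ is a positive density for the product of Lebesgue measure and a $\sigma$-finite measure $\mu$. Scale mixtures take this form after a logarithmic transformation. Write $E_0$ for expectation under $p_{\theta_0}$ and put $p^*_\theta(w)=\sup_vp_\theta(v,w)$.

We assume that, for every $w$, the map $\theta\mapsto p_\theta(\cdot,w)$ is continuously differentiable from a closed ball $\Theta_0$ around $\theta_0$ into $C_0(\mathbb R^d)$, and that for some function $K$

$$\sup_v|\dot p_\theta(v,w)|\le K(w)\,p^*_\theta(w),\qquad\theta\in\Theta_0,\tag{2.1}$$

$$E_0\bigl[K(W)+|\log p^*_{\theta_0}(W)|+|\log p_{\theta_0}(V,W)|\bigr]<\infty,\tag{2.2}$$

$$\mathrm{KL}(\theta):=E_0\log(p_{\theta_0}/p_\theta)(V,W)=o(|\theta-\theta_0|).\tag{2.3}$$

Such a kernel is called *regular*.

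For a finite family $A=(x_i)$ of observations define

$$L_\theta(A)=\sup_\nu\Bigl[\sum_i\log p_{\theta,\nu}(x_i)-\nu(\mathbb R^d)+|A|\Bigr],$$

the supremum being over finite positive measures. By vague compactness it is attained, and every maximizer $\hat\nu$ has mass $|A|$. Thus $L_\theta(A)$ is the log profile likelihood plus $|A|\log|A|$. It is translation invariant and superadditive in $A$.

By Lindsay (1983b), the numbers $u_i=1/p_{\theta,\hat\nu}(x_i)$ are unique, and maximizers are characterized by

$$D(z):=\sum_iu_i\,p_\theta(x_i|z)\le1,\quad\text{with equality on the support of }\hat\nu.\tag{2.4}$$

In particular $u_i\le1/p_\theta^*(w_i)$. Combining (2.4) with $\log y\le uy-1-\log u$ gives the dual formula

$$L_\theta(A)=\min\Bigl\{-\sum_i\log u_i:\ u_i>0,\ \sum_iu_i\,p_\theta(x_i|\cdot)\le1\Bigr\}.\tag{2.5}$$

Suppose that $p_{\theta_0}(v,w)=f(v)q(w)$ for densities $f$ and $q$, so that $V$ is sufficient for $\eta$. Put $\bar l(v)=E_0(\dot p_{\theta_0}/p_{\theta_0}\mid V=v)$. If

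$$\bar l=\mathsf A\,\nabla\log f\quad\text{for some matrix }\mathsf A,\tag{2.6}$$

then moving $\theta_0$ to $\theta_0+t$ and translating $\eta$ by $\mathsf A't$ gives a submodel with score $\dot l_{\theta_0,\eta}-E(\dot l_{\theta_0,\eta}|V)$, where $\dot l_{\theta,\eta}$ is the score for $\theta$. This is the efficient score function. Thus (2.6) implies the property used by Van der Vaart (1996), at every $\eta$.

THEOREM 2.1. *Let the kernel be regular and suppose that one of the following holds.*

(i) *The function $M(\theta)=E_0\log p_\theta^*(W)$ has a nonzero gradient at $\theta_0$.*

(ii) *We have $p_{\theta_0}(v,w)=f(v)q(w)$, where $f$ and $\bar l$ are real analytic, the Fourier transform of $f$ has no zeros, and $f$ has a unique point of maximum, with nonsingular Hessian; and* (2.6) *fails.*

*Then, for every sequence $r_n\downarrow0$, the set of $\eta$ such that*

$$\limsup_{n\to\infty}P_{\theta_0,\eta}\bigl(|\hat\theta_n-\theta_0|>r_n\bigr)=1$$

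*contains a dense $G_\delta$ for the weak topology.*

The function $M$ is the limit criterion when a separate $z_i$ is fitted to each observation, so (i) is the Neyman–Scott phenomenon.

PROOF. The function $\theta\mapsto L_\theta(A)$ is continuous. Keeping $\hat\nu$ fixed gives, at each $\theta$, a differentiable minorant that touches it there, with gradient $\sum_iu_i\int\dot p_\theta(x_i|z)\,d\hat\nu(z)$. Hence (2.1) yields

$$|L_\theta(A)-L_{\theta'}(A)|\le|\theta-\theta'|\,|A|\sum_iK(w_i),\qquad\theta,\theta'\in\Theta_0.\tag{2.7}$$

For a finite measure $\gamma$ of finite support, let $\Pi_\gamma$ be a Poisson process with intensity $p_{\theta_0,\gamma}$, and set $G_\gamma(\theta)=E[L_\theta(\Pi_\gamma)-L_{\theta_0}(\Pi_\gamma)]$. We first show that for some $\gamma$ and some vector $e$

$$\liminf_{t\downarrow0}G_\gamma(\theta_0+te)/t>0.\tag{2.8}$$

Under (i), take $\gamma=\lambda\delta_0$ with $\lambda$ small. By (2.7),

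$$G_\gamma(\theta)=\lambda e^{-\lambda}\bigl(M(\theta)-M(\theta_0)\bigr)+O(\lambda^2|\theta-\theta_0|),$$

which gives (2.8).

Under (ii), choose $\hat\nu$ at $\theta_0$ as a measurable symmetric function of the $v_i$ alone. Apply Fatou's lemma, justified by (2.7), and integrate out the $w_i$. The left side of (2.8) is then at least $e'E\Phi(\Pi_\gamma)$, where

$$\Phi(v_1,\dots,v_r)=\sum_{i=1}^r\frac{(\bar lf)*\hat\nu(v_i)}{f*\hat\nu(v_i)},\qquad|\Phi|\le r^2E_0K(W).$$

Suppose that (2.8) fails for all $\gamma$ and $e$, so that $E\Phi(\Pi_\gamma)=0$ for all $\gamma$. For $\gamma=\sum_{i=1}^3t_i\delta_{z_i}$, the coefficient of $t_1t_2t_3$ in the power series $e^{t_1+t_2+t_3}E\Phi(\Pi_\gamma)$ is

$$\int\Phi(v_1,v_2,v_3)\prod_if(v_i-z_i)\,dv.$$

This vanishes for all $z_1,z_2,z_3$. By Wiener's theorem, the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L_1$. Hence $\Phi(v_1,v_2,v_3)=0$ almost everywhere.

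We continue as in Gauss's characterization of the normal law [see Teicher (1961)]. Place the mode of $f$ at $0$ and put $\psi=\nabla\log f$. For $v_i$ near $0$, the equation $\sum\psi(v_i-\hat z)=0$ has a locally unique, continuous solution $\hat z$. The function

$$z\mapsto\tfrac13\sum_if(v_i-z)/f(v_i-\hat z)$$

equals $1$ and is stationary at $\hat z$. It is close to $f(-z)/f(0)$ uniformly, and also in $C^2$ near $0$, so $\hat z$ is its only point of maximum. By (2.4), $\hat\nu=3\delta_{\hat z}$. Thus $\Phi=\sum\bar l(v_i-\hat z)$ near the origin, and by continuity it vanishes there.

It follows that $b=\bar l\circ\psi^{-1}$ satisfies $b(y_1)+b(y_2)+b(-y_1-y_2)=0$ near $0$. So $b(0)=0$ and the derivative of $b$ is constant. This gives (2.6) near $0$, and by analyticity everywhere, contrary to (ii). We have proved (2.8).

Now fix a finitely supported $\eta_1$ and $0<\varepsilon<1$. With $\gamma$ as in (2.8), put $\lambda=\gamma(\mathbb R^d)$, $k=\lceil\varepsilon n/\lambda\rceil$ and

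$$\eta_{n,y}=(1-\varepsilon)\eta_1+\frac{\varepsilon}{k\lambda}\sum_{j=1}^k\gamma(\cdot-jy),\qquad y\in\mathbb R^d.$$

A sample under $\eta_{n,y}$ consists of groups $A_0,\dots,A_k$, whose joint law does not depend on $y$, with $A_j$ translated by $jy$. As $|y|\to\infty$ for fixed $n$, its value of $L_\theta$ tends to $\sum_jL_\theta(A_j)$, uniformly on $\Theta_0$. Indeed, superadditivity gives one inequality. For the other, the optimal weights of the separate groups together satisfy the constraint in (2.5) up to a factor $1+o(1)$.

By (2.3) and (2.8) there is a $\theta_1\in\Theta_0$ with $\varepsilon G_\gamma(\theta_1)/\lambda>\mathrm{KL}(\theta_1)$. As $n\to\infty$, any two of the exchangeable groups $A_1,\dots,A_k$ converge in total variation to independent copies of $\Pi_\gamma$. Inequality (2.7) provides uniform integrability. Hence, uniformly in $|\theta-\theta_0|\le r_n$,

$$\frac1n\sum_{j\ge1}\bigl(L_{\theta_1}(A_j)-L_\theta(A_j)\bigr)\to_P\varepsilon G_\gamma(\theta_1)/\lambda.$$

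For $A_0$ we use Wald's covering argument on the vaguely compact set of subprobability measures. The function $\log p_{\theta,\eta}(x)$ is upper semicontinuous in $(\theta,\eta)$, with integrable upper bound $\log p^*_{\theta_0}(w)+CK(w)$. So its average over $A_0$, maximized over $\eta$ and $|\theta-\theta_0|\le r_n$, is at most $E_{\theta_0,\eta_1}\log p_{\theta_0,\eta_1}+o_P(1)$. At $\theta_1$ insert $\eta_1$, and use that mixing decreases Kullback–Leibler divergence. This gives

$$L_{\theta_1}(A_0)-\sup_{|\theta-\theta_0|\le r_n}L_\theta(A_0)\ge-n\,\mathrm{KL}(\theta_1)-o_P(n).$$

Consequently, if first $n$ and then $|y|$ are large, the profile likelihood at $\theta_1$ exceeds its supremum over $|\theta-\theta_0|\le r_n$ with probability close to one.

Since $\eta_{n,y}$ is within $\varepsilon$ of $\eta_1$ in total variation, the set

$$O_j=\bigl\{\eta:\ P_{\theta_0,\eta}(|\hat\theta_n-\theta_0|>r_n)>1-1/j\text{ for some }n\ge j\bigr\}$$

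is dense. It is open because translation is continuous in $L_1$. Baire's theorem, applied to $\bigcap_jO_j$, finishes the proof. □

In the paired exponential frailty model, $V=-\log(X+\theta_0Y)$ has $(\log f)'(v)=e^{-v}-2$ and $\bar l(v)=(1-e^{-v}/2)/\theta_0$, so (2.6) holds. Consider instead $r\ge2$ gamma variables with unknown shape $\theta$ and a common random scale, and let $V$ be the logarithm of their sum. Then $\bar l$ is affine and nonconstant, whereas $(\log f)'(v)=r\theta_0-e^v$, and (ii) applies.

**3. The Neyman–Scott model.** Given $Z_i$, let $V_i$ and $W_i$ be independent with

$$V_i\sim N_d(Z_i,\theta I),\qquad W_i\sim N_m(0,\theta I),\qquad m\ge1.$$

This is the canonical form of a balanced linear model with $d$ random coefficients. The problem of Neyman and Scott, with $m+1$ replicates, is the case $d=1$. The likelihood is maximized over all $\theta>0$ and all distributions on $\mathbb R^d$.

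The efficient score function is the score of $W$ [Lindsay (1983a)]. Thus

$$S_n=\frac1{mn}\sum_{i=1}^n|W_i|^2$$

is efficient, and we call $\hat\theta_n$ efficient if $\sqrt n(\hat\theta_n-\theta_0)\rightsquigarrow N(0,2\theta_0^2/m)$.

We call a density $g$ *unimodal* if its nonempty level sets $\{g>t\}$, $t>0$, are translates of dilates of one open ellipsoid. For $d=1$ this is the usual notion, up to the choice of a version. Unimodality is assumed only of the true distribution; the estimator does not use it.

THEOREM 3.1. *Let the true mixing distribution $\eta$ have a unimodal density, and put $H(x)=\eta(|z|>x)$. Then $\hat\theta_n$ is efficient if and only if $x^dH(x)\to0$ as $x\to\infty$. It is $\sqrt n$-consistent if and only if $x^dH(x)$ is bounded.*

THEOREM 3.2. *Let $\eta$ have a unimodal density with $g(z)\sim c_0(z'\Sigma z)^{-(d+\alpha)/2}$ as $|z|\to\infty$, where $\alpha,c_0>0$ and $\Sigma$ is positive definite with determinant one. There is a constant $\kappa\in(0,\infty)$, depending only on $d$ and $\alpha$, such that*

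$$n^{\alpha/(d+\alpha)}(S_n-\hat\theta_n)\to_P b_0:=\frac{\kappa\theta_0}{m}\bigl(c_0\theta_0^{-\alpha/2}\bigr)^{d/(d+\alpha)}.$$

*In particular, $\sqrt n(\hat\theta_n-\theta_0)\rightsquigarrow N(-b_0,2\theta_0^2/m)$ if $\alpha=d$, and $n^{\alpha/(d+\alpha)}(\hat\theta_n-\theta_0)\to_P-b_0$ if $\alpha<d$.*

The constant $\kappa$ is expressed in (5.5) through a homogeneous Poisson process; we have no closed form for it. For power tails, $\alpha>d$ is equivalent to $\sum_j\eta(I_j)^{1/2}<\infty$, the sum being over unit cubes. This is the Donsker condition for smooth functions of Giné and Zinn (1986) and Van der Vaart (1996, Section 3). So a restriction on the tails that arises in empirical process proofs marks here an actual change in the estimator.

We begin with an exact formula. Let $\phi_\theta$ be the $N_d(0,\theta I)$ density. From now on $\hat\nu$, $u_i$ and $D$ refer to the kernel $\phi_\theta(v-z)$ and the data $V_1,\dots,V_n$. Put

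$$N=\sum_i\delta_{V_i},\qquad U=\sum_iu_i\delta_{V_i},\qquad\pi_i(z)=u_i\phi_\theta(V_i-z),\qquad\Gamma=1-D.$$

Then $\int\pi_i\,d\hat\nu=1$. At a support point $z$ of $\hat\nu$ the nonnegative function $\Gamma$ vanishes. There the weights $\pi_i(z)$ therefore sum to one, $\sum\pi_i(z)V_i=z$, and the Laplacian $\Delta\Gamma(z)$ is nonnegative. Define the measure

$$B_\theta(I)=\theta\int_I\Delta\Gamma\,d\hat\nu=\int_I\Bigl(d-\frac1\theta\sum_i\pi_i(z)|V_i-z|^2\Bigr)d\hat\nu(z).$$

It satisfies $0\le B_\theta\le d\cdot\hat\nu$. Since $S_n>0$, the profile likelihood tends to zero as $\theta\to0$ or $\infty$, and a maximizer exists. Differentiating the likelihood in $\theta$, with the mixing distribution held fixed, gives

$$S_n-\hat\theta_n=\frac{\hat\theta_n\hat B_n}{mn},\qquad\hat B_n:=B_{\hat\theta_n}(\mathbb R^d)\in[0,dn].\tag{3.1}$$

Thus $\hat B_n$ counts lost degrees of freedom. The value $dn$ gives the inconsistent estimator of Neyman and Scott.

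By (3.1), $\hat\theta_n$ lies in

$$\Theta_n=\bigl[\theta_0/(2+2d),\ \theta_0+K_0/\sqrt n\bigr]$$

with limiting probability arbitrarily close to one if $K_0$ is large. Also $\hat\theta_n\le S_n$, and two ordered sequences with the same limit law differ by $o_P(1)$. Hence efficiency is equivalent to $\hat B_n=o_P(\sqrt n)$, and $\sqrt n$-consistency to $\hat B_n=O_P(\sqrt n)$.

Below, the constants $c,C>0$ may depend on $d,\theta_0,\eta,K_0$ and, where it occurs, $\alpha$. All bounds hold for large $n$, every $\theta\in\Theta_n$ and every maximizer $\hat\nu$. Expectations of suprema are outer expectations.

Since $D\le1$,

$$U(\text{any unit cube})\le C,\qquad\text{and hence}\qquad\sup_z\sum_i\pi_i(z)e^{3|V_i-z|}\le C.\tag{3.2}$$

If $\log\omega$ is Lipschitz with constant one, then Jensen's inequality gives

$$\int\omega\,dN=\int\sum_i\pi_i(z)\omega(V_i)\,d\hat\nu(z)\ge e^{-\sqrt{d\theta}}\int\omega\,d\hat\nu.\tag{3.3}$$

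The local density of the data is measured by $\rho_n(x)=nEe^{-|V-x|}$.

LEMMA 3.3. *There is a $c_1>0$, depending only on $d$ and $\theta_0$, with the following property. For arbitrary $\eta$, put $M_n=nP(\rho_n(V)\le c_1)$. Along any subsequence with $M_n\to\infty$,*

$$\liminf P(\hat B_n\ge M_n/10)\ge1/2.$$

PROOF. Here it suffices that $\theta\in[\theta_0/(2+2d),2\theta_0]$. For a large constant $R$, call $V_i$ isolated if $\sum_{l\ne i}e^{-|V_l-V_i|}\le e^{-3R}$. The balls $O_i$ of radius $R$ around isolated observations are disjoint. Since $u_i\phi_\theta(0)\le1$, inequality (3.3) with $\omega(z)=\exp(-\max(|z-V_i|,R))$ gives

$$1\le\int e^{-|V_i-z|^2/2\theta}\,d\hat\nu(z)\le\hat\nu(O_i)+Ce^{-R}.$$

At a support point $z\in O_i$ we have $|V_l-z|\ge2R$ for $l\ne i$. As $z$ is the weighted mean of the $V_l$, (3.2) yields

$$\sum_l\pi_l(z)|V_l-z|^2\le\sum_l\pi_l(z)|V_l-V_i|^2\le4\sum_{l\ne i}\pi_l(z)|V_l-z|^2\le Ce^{-R}.$$

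So $B_\theta(O_i)\ge1/4$ if $R$ is large enough.

Take $c_1=e^{-3R}/4$. The number of $V_i$ in $\{\rho_n\le c_1\}$ is $M_n(1+o_P(1))$. By Markov's inequality the expected number of nonisolated ones among them is at most $M_n/4$. So their number is at most $M_n/2$ with probability at least $1/2$. □

The next lemma is proved in Section 4. We write $|I|$ for the volume of $I$.

LEMMA 3.4. *Let $\eta$ have a unimodal density. For every finite union $I$ of half-open unit lattice cubes, with $\Lambda=e+\sup_I\rho_n$,*

$$E\sup_{\theta\in\Theta_n}B_\theta(I)\le C(\log\Lambda)^C\bigl(|I|+nEe^{-\operatorname{dist}(V,\partial I)}\bigr).$$

The last term in parentheses is at most a constant times the integral of $\rho_n$ over the surface $\partial I$.

PROOF OF THEOREM 3.1. If $|z|$ is large and $g(z)>t$, then the ellipsoid $\{g>t\}$ has diameter at least $|z|/2$ and hence volume at least $c|z|^d$. At least half of it lies outside the ball of radius $c'|z|$ around the origin. So $g(z)\le C|z|^{-d}H(c'|z|)$, and for some $c_2\in(0,1)$

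$$\rho_n(x)\le Cn\bigl(|x|^{-d}H(c_2|x|)+e^{-c_2|x|}\bigr)\qquad\text{for large }|x|.\tag{3.4}$$

For necessity, suppose that $h=\limsup x^dH(x)\in(0,\infty]$. Choose $x_k\to\infty$ with

$$x_k^dH(x_k)\to h,\qquad(c_2x_k)^dH(c_2x_k)\le2x_k^dH(x_k).$$

If $h=\infty$, near maximizers of $x^dH(x)$ on $[0,k]$ will do. By (3.4), $\rho_n(x)\le Cnx_k^{-d}H(x_k)$ for $|x|\ge x_k$. This is at most $c_1$ for $n=\lfloor cx_k^d/H(x_k)\rfloor$ with $c$ small. For these $n$ we have $M_n\ge nP(|V|>x_k)\ge nH(x_k)/2$, whence

$$M_n^2/n\ge c\,x_k^dH(x_k).$$

By Lemma 3.3, $\hat B_n$ is not $o_P(\sqrt n)$, and it is not $O_P(\sqrt n)$ if $h=\infty$.

For sufficiency we prove a bound that is also needed later. Suppose that $H(x)\le\delta^{d+\alpha}x^{-\alpha}$ for large $x$. Put $a_n=n^{1/(d+\alpha)}$ and $Q_T=[-T,T)^d$. We claim that, for $0<\varepsilon\le1$ and with $C$ independent of $\delta$ and $\varepsilon$,

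$$\limsup_{n\to\infty}a_n^{-d}E\sup_{\theta\in\Theta_n}\bigl[B_\theta(Q_{\varepsilon\delta a_n})+B_\theta(Q^c_{\delta a_n/\varepsilon})\bigr]\le C\delta^d(\varepsilon^{d/2}+\varepsilon^\alpha).\tag{3.5}$$

By (3.4), $\rho_n(x)\le C(\delta a_n/|x|)^{d+\alpha}$ for large $|x|$. Let $T_0=\lceil n^{1/(d+\alpha+1)}\rceil$. Apply Lemma 3.4 to $Q_{T_0}$ and to the shells $Q_{2T}\setminus Q_T$ with $T=2^jT_0\le\varepsilon\delta a_n$. The cube and all the boundary terms together contribute

$$O\bigl((\log n)^C(T_0^d+nT_0^{-1-\alpha})\bigr)=o(a_n^d).$$

The volume terms of the shells contribute at most

$$C\sum_TT^d\bigl(\log(e\delta a_n/T)\bigr)^C\le C(\delta a_n)^d\varepsilon^{d/2}.$$

Finally, (3.3) with $\omega(x)=e^{-(y-|x|)_+}$ gives $E\sup_\theta B_\theta(Q_y^c)\le Cn(H(y/2)+e^{-y/2})$. Taking $y=\delta a_n/\varepsilon$ completes the proof of (3.5).

With $\alpha=d$ and $\varepsilon=1$, (3.5) reads $\limsup n^{-1/2}E\sup_\theta B_\theta(\mathbb R^d)\le C\delta^d$. Some $\delta$ is admissible if $x^dH(x)$ is bounded, and every $\delta>0$ is admissible if $x^dH(x)\to0$. □

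**4. The local bound.** We use the following facts on polynomial approximation. Let $J$ be a cube of side $h$, and let $f$ be analytic and bounded by $A$ on the complex polydisc of radius $2h$ with the same center. Let $q$ be its Taylor polynomial of degree less than $\ell$. Cauchy's estimates give

$$\sup_J|f-q|+h^2\sup_J|\Delta(f-q)|\le CAe^{-\ell/2}.\tag{4.1}$$

Markov's inequality for polynomials states that $\sup_J|\partial_jq|\le2\ell^2h^{-1}\sup_J|q|$. It shows that $|q|$ exceeds half its maximum on a subcube of side $ch/\ell^2$. Applying it twice more, and using (4.1), we get

$$h^2\sup_J|\Delta f|\le C\ell^{2d+4}\frac1{|J|}\int_J|f|+CAe^{-\ell/3}.\tag{4.2}$$

The cube may have any orientation.

PROOF OF LEMMA 3.4. We may add a large constant to $\Lambda$. Put $\ell=\lceil30\log\Lambda\rceil$, so that $e^{-\ell/3}\le\Lambda^{-10}$ and $\ell\le C\log n$. Define

$$\nu_\theta=n\,\eta*N_d\bigl(0,(\theta_0-\theta)_+I\bigr),\qquad\lambda_\theta=\phi_\theta*\nu_\theta,\qquad\hat\lambda=\phi_\theta*\hat\nu,\qquad\tau=\hat\lambda-\lambda_\theta.$$

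The intensity of $N$ is $\lambda:=\lambda_{\theta_0}$, and $\lambda_\theta=\lambda$ for $\theta\le\theta_0$. For $\omega$ as in (3.3) we have $\int\omega\,d\nu_\theta\le C\int\omega\lambda\,dx$. We estimate the two terms of

$$\theta^{-1}B_\theta(I)=\int_I\Delta\Gamma\,d\nu_\theta+\int_I\Delta\Gamma\,d(\hat\nu-\nu_\theta).\tag{4.3}$$

*The first term.* The function $\Gamma$ is entire, and $D\le1$ implies $|\Gamma(\zeta)|\le1+e^{|\operatorname{Im}\zeta|^2/2\theta}$. Write $\mathcal O_t=\{g>t\}$ and fix $t_0$ with $\mathcal O_{t_0}$ nonempty. Each ellipsoid $\mathcal O_t$, $t\le t_0$, is a union of balls of a fixed radius. So each of its points lies in a cube of fixed side contained in its closure. By (4.2) and $\Gamma\ge0$, there is a constant $r_0$ such that

$$|\Delta\Gamma(z)|\le C\ell^{2d+4}\int_{\mathcal O_t\cap\{|x-z|\le r_0\}}\Gamma(x)\,dx+C\Lambda^{-10},\qquad z\in\mathcal O_t.$$

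Let $I^+$ be the union of the unit lattice cubes within distance $r_0$ of $I$. Integrate the last display over $z\in I$ against

$$g=\int_0^{t_0}1_{\mathcal O_t}\,dt+(g-t_0)_+.$$

For the first summand use Fubini's theorem. The second has mass at most one and lives on $\mathcal O_{t_0}$, and $1_{\mathcal O_{t_0}}\le g/t_0$. The same argument applies to every translate of $g$, and hence to the mixture $\nu_\theta$. Since $\nu_\theta(I)\le C\Lambda|I|$, we obtain

$$\int_I|\Delta\Gamma|\,d\nu_\theta\le C\ell^{2d+4}\int_{I^+}\Gamma\,d\nu_\theta+C|I|.\tag{4.4}$$

*Passage to cells.* Let $\xi$ be Lebesgue measure minus $U$, so that $\Gamma=\phi_\theta*\xi$. Divide $I^+$ into cubes $J$ of side $1/\ell$, with centers $x_J$, and put

$$\mathcal E_J=\int_J\tau\,d\xi,\qquad\mathcal F_J=\int_J\Delta\tau\,d\xi,\qquad\mathcal R=\int e^{-\operatorname{dist}(x,\partial I)}(dN+\lambda\,dx).$$

We have

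$$\Bigl|\int_I\Delta\Gamma\,d(\hat\nu-\nu_\theta)-\sum_{J\subset I}\mathcal F_J\Bigr|\le C\mathcal R,\qquad\Bigl|\int_{I^+}\Gamma\,d\nu_\theta+\sum_{J\subset I^+}\mathcal E_J\Bigr|\le C\mathcal R.\tag{4.5}$$

Indeed, the first difference is the integral of $(1_I(z)-1_I(x))\Delta\phi_\theta(x-z)$ with respect to $d\xi(x)\,d(\hat\nu-\nu_\theta)(z)$. The integrand vanishes unless $|x-z|\ge\operatorname{dist}(z,\partial I)$, so (3.2) and (3.3) apply. The second bound follows in the same way, because $\Gamma=0$ on the support of $\hat\nu$ and $\partial I^+$ is within bounded distance of $\partial I$.

*An inequality for one cell.* Let $\|\cdot\|$ be the norm of $L_2(J,\lambda\,dx)$. Put

$$N_J^*=\int e^{-|x-x_J|}\,dN,\qquad\chi_J=\sup_q\Bigl|\int_Jq\,(dN-\lambda\,dx)\Bigr|,$$

where $q$ ranges over polynomials of degree less than $\ell$ with $\|q\|\le1$. Expansion in an orthonormal basis gives $E\chi_J^2\le\ell^d$. Also $E(N_J^*)^2\le C\Lambda^2$. For a large constant $C_1$ let

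$$Y_J=C_1\bigl(\chi_J^2+\ell^4+N_J^*1\{N_J^*>\Lambda^2\}\bigr).$$

This variable does not depend on $\theta$, and $EY_J\le C\ell^{d+4}$. We claim that

$$|\mathcal F_J|\le C\ell^{2d+6}(\mathcal E_J+Y_J).\tag{4.6}$$

In particular $\mathcal E_J+Y_J\ge0$.

If $N_J^*>\Lambda^2$, then $|\mathcal E_J|+|\mathcal F_J|\le CN_J^*$ by (3.2) and (3.3), and (4.6) holds. Assume from now on that $N_J^*\le\Lambda^2$.

Let $f$ be $\hat\lambda$ or one of the $\lambda_t$, $t\in\Theta_n$. It is a normal mixture whose mixing measure integrates $e^{-|z-x_J|}$ to at most $C\Lambda^2$. Let $\zeta$ range over the polydisc of radius $4/\ell$ around $x_J$. If $|z-x_J|\le\ell^{2/3}$, the normal kernel at $\zeta-z$ is $1+O(\ell^{-1/3})$ times its value at $x_J-z$. The remaining $z$ contribute $O(\Lambda^2e^{-c\ell^{4/3}})$. As $\Lambda$ is large,

$$|f(\zeta)-f(x_J)|\le(f(x_J)+1)/20.$$

By Cauchy's estimate, $|\Delta f|\le C\ell^2(f(x_J)+1)$ on the polydisc of radius $2/\ell$.

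Put $\hat y=\hat\lambda(x_J)+1$ and $y=\lambda(x_J)+1$. For $t>\theta_0$ we have $\partial_t\lambda_t=\Delta\lambda_t/2$. Gronwall's inequality and $\theta-\theta_0\le K_0/\sqrt n$ give

$$|\lambda_\theta-\lambda|\le C\ell^2n^{-1/2}y\quad\text{on }J.\tag{4.7}$$

Thus, on the larger polydisc, $\hat\lambda+1$ is within $\hat y/10$ of $\hat y$, while $\lambda_\theta+1$ and $\lambda+1$ are within $y/10$ of $y$. By (3.2),

$$|\mathcal E_J|\le C(\hat y+y),\qquad|\mathcal F_J|\le C\ell^2(\hat y+y).\tag{4.8}$$

This proves (4.6) if $\max(\hat y,y)\le10^4$.

Suppose that $\max(\hat y,y)>10^4$. We have

$$\mathcal E_J=\int_J(\hat\lambda-\lambda_\theta)\,dx+\int_J\Bigl(\frac{\lambda_\theta}{\hat\lambda}-1\Bigr)dN,\qquad\Bigl|N(J)-\int_J\lambda\Bigr|\le\frac12\int_J\lambda+\frac12\chi_J^2.$$

If $\hat y\ge100y$, these give $\mathcal E_J\ge|J|\hat y/2-\chi_J^2$. If $y\ge100\hat y$, then $\lambda_\theta/\hat\lambda\ge11$ on $J$, and they give $\mathcal E_J\ge|J|y-5\chi_J^2$. In both cases (4.6) follows from (4.8).

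In the remaining case, $|\hat\lambda|$, $|\lambda_\theta|$ and $|\lambda|$ are comparable to $y\le C\Lambda$ on the larger polydisc. So $f_0=\tau/\hat\lambda$ and $f_1=\Delta\tau/\hat\lambda$ are analytic and bounded by $C\ell^2$ on the smaller one. By (4.2) applied to $\tau$,

$$\|f_1\|\le C\ell^{2d+6}\|f_0\|+C.$$

The quantities $\mathcal E_J$ and $\mathcal F_J$ equal, for $f=f_0$ and $f=f_1$ respectively,

$$\int_Jff_0\hat\lambda\,dx+\int_Jf(\lambda_\theta-\lambda)\,dx-\int_Jf\,(dN-\lambda\,dx).$$

The second integral is bounded in absolute value by $C\ell^2\|f\|$, by (4.7) and $\int\lambda=n$. The third is bounded by $(\|f\|+C)\chi_J+C$, by (4.1) and $N(J)+\int_J\lambda\le C\Lambda^2$. Therefore

$$\mathcal E_J\ge c\|f_0\|^2-C(\chi_J^2+\ell^4),\qquad|\mathcal F_J|\le C\ell^{2d+6}\bigl(\|f_0\|^2+\chi_J^2+\ell^4\bigr).$$

This proves (4.6).

*Conclusion.* Insert (4.4), (4.6) and the first part of (4.5) into (4.3). Since $\Gamma$ and all $\mathcal E_J+Y_J$ are nonnegative,

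$$B_\theta(I)\le C\ell^{2d+6}\Bigl[\int_{I^+}\Gamma\,d\nu_\theta+\sum_{J\subset I^+}(\mathcal E_J+Y_J)\Bigr]+C|I|+C\mathcal R.$$

By the second part of (4.5), the bracket is at most $\sum_JY_J+C\mathcal R$, which does not depend on $\theta$. There are at most $C\ell^d|I|$ cells. Taking expectations proves the lemma. □

**5. The size of the bias.** Under the conditions of Theorem 3.2, inequality (3.5) locates the bias at distances of order $a_n=n^{1/(d+\alpha)}$ from the origin. There the data resemble a Poisson process of bounded intensity.

For a finite family $A$ in $\mathbb R^d$, let $\bar L_s(A)$ be the functional of Section 2 for the kernel $k_s(v-z)=e^{-s|v-z|^2/2}$. It has the same maximizers as the functional for $\phi_{1/s}$. It is convex in $s$, being a supremum of sums of logarithms of Laplace transforms, and $0\le\bar L_s(A)\le|A|\log|A|$.

Divide space into cubes of side $T\ge1$, and let $A_j$ be the corresponding parts of $A$. Let $A^R$ consist of the points within distance $R\ge1$ of a face. For $s$ in a compact subset of $(0,\infty)$,

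$$0\le\bar L_s(A)-\sum_j\bar L_s(A_j)\le C|A|/R+|A^R|\log R.\tag{5.1}$$

The lower bound is superadditivity. For the upper bound, take the optimal weights in (2.5) for each $A_j$, and divide those of the points in $A^R$ by $R$. At any $z$, the cube containing $z$ contributes at most $1$ to the constraint. As in (3.2), the other cubes contribute at most $C/R+Ce^{-R}$. So the weights become feasible after division by $1+C/R$, and (5.1) follows.

For a homogeneous Poisson process $\Pi_u$ of intensity $u$, put

$$\Psi(u)=\lim_{T\to\infty}T^{-d}E\bar L_1\bigl(\Pi_u\cap[0,T)^d\bigr).$$

By superadditivity the limit exists and equals the supremum over $T$. It is finite by (5.1) with $T=R=1$. By scaling, the corresponding limit for $\bar L_s$ is $s^{d/2}\Psi(us^{-d/2})$. This is convex in $s$, so $\Psi$ is locally Lipschitz on $(0,\infty)$ and differentiable outside a countable set. Define

$$\beta(u)=u+\Psi(u)-u\Psi'(u).$$

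PROOF OF THEOREM 3.2. By (3.5), $\hat B_n=O_P(a_n^d)$, and so $\hat\theta_n\to_P\theta_0$. The density of $V$ is asymptotic to $g$ at infinity. Hence the intensity of $N$ satisfies

$$\lambda(a_nx)\to\lambda_\infty(x):=c_0(x'\Sigma x)^{-(d+\alpha)/2},$$

uniformly on compact sets not containing $0$. Let $\Omega$ be a finite union of bounded boxes at positive distance from $0$. Put $I=a_n\Omega$, and let $A$ consist of the $V_i$ in $I$. Then $a_n^{-d}|A|\to_P\int_\Omega\lambda_\infty$.

We first show that, for each $s>0$,

$$a_n^{-d}\bar L_s(A)\to_PF(s):=\int_\Omega s^{d/2}\Psi\bigl(\lambda_\infty(x)s^{-d/2}\bigr)\,dx.\tag{5.2}$$

Fix $T$ in (5.1). The data in any two distinct cubes inside $I$ are, uniformly, within $o(1)$ in total variation of independent homogeneous Poisson processes with the local intensities. The counts in the cubes have bounded moments of every order, and only $O(a_n^{d-1})$ cubes meet $\partial I$. So the variance of $a_n^{-d}\sum_j\bar L_s(A_j)$ tends to zero, and its mean tends to

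$$\int_\Omega T^{-d}E\bar L_s\bigl(\Pi_{\lambda_\infty(x)}\cap[0,T)^d\bigr)\,dx.$$

The right side of (5.1) has expectation at most $Ca_n^d(R^{-1}+RT^{-1}\log R)$, with $C$ depending on $\Omega$. Letting $T\to\infty$ and then $R\to\infty$ proves (5.2).

By convexity the convergence in (5.2) is locally uniform in $s$. The level surfaces of $\lambda_\infty$ are null sets, so dominated convergence shows that $F$ is differentiable everywhere.

Next we relate $B_{\hat\theta_n}(I)$ to the slope of $\bar L_s(A)$ at $\hat s=1/\hat\theta_n$. Let $\hat\nu$ and $\pi_i$ belong to the full sample at $\hat\theta_n$, and put $t(z)=\sum_{V_i\in I}\pi_i(z)\in[0,1]$. The optimal weights for the full sample are feasible for $A$, so that

$$\bar L_{\hat s}(A)\le\sum_{V_i\in I}\log(k_{\hat s}*\hat\nu)(V_i).$$

Insert the measure $t\,d\hat\nu$, which has mass $|A|$, into the definition of $\bar L_s(A)$. Jensen's inequality for the probability measures $\pi_i\,d\hat\nu$ then gives

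$$\bar L_s(A)\ge\bar L_{\hat s}(A)-\frac{s-\hat s}2\sum_{V_i\in I}\int|V_i-z|^2\pi_i(z)\,d\hat\nu(z)+\int t\log t\,d\hat\nu.\tag{5.3}$$

By (3.2), on the support of $\hat\nu$ we have $|t-1_I|\le Ce^{-2\operatorname{dist}(z,\partial I)}$, and hence $|t\log t|\le Ce^{-\operatorname{dist}(z,\partial I)}$. By (3.3), the last integral in (5.3) is $O_P(a_n^{d-1})$, and $\hat\nu(I)=|A|+O_P(a_n^{d-1})$. Replacing the restriction $V_i\in I$ by $z\in I$ in the middle term causes an error of the same order. Thus, locally uniformly in $s$,

$$\bar L_s(A)\ge\bar L_{\hat s}(A)-\frac{s-\hat s}{2\hat s}\bigl(d|A|-B_{\hat\theta_n}(I)\bigr)-o_P(a_n^d).$$

Take $s=\hat s\pm\varepsilon$, divide by $a_n^d$, use (5.2) and let $\varepsilon\downarrow0$. We find

$$a_n^{-d}B_{\hat\theta_n}(a_n\Omega)\to_Pd\int_\Omega\lambda_\infty+\frac2{\theta_0}F'\Bigl(\frac1{\theta_0}\Bigr)=d\,\theta_0^{-d/2}\int_\Omega\beta\bigl(\theta_0^{d/2}\lambda_\infty(x)\bigr)\,dx.\tag{5.4}$$

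The left side is nonnegative and at most $a_n^{-d}\hat B_n=O_P(1)$, for every $\Omega$. Hence $\beta\ge0$ almost everywhere, and the last integrand is integrable over $\mathbb R^d$. Take $\Omega=Q_{1/\varepsilon}\setminus Q_\varepsilon$ and let $\varepsilon\downarrow0$. By (3.5) the complement of $a_n\Omega$ is negligible. A linear change of variables gives

$$a_n^{-d}\hat B_n\to_P\kappa\bigl(c_0\theta_0^{-\alpha/2}\bigr)^{d/(d+\alpha)},\qquad\kappa=d\int_{\mathbb R^d}\beta\bigl(|x|^{-d-\alpha}\bigr)\,dx<\infty.\tag{5.5}$$

Finally, by (3.4), $\rho_n(x)\le c_1$ for $|x|\ge Ca_n$. So $M_n\ge ca_n^d$, and Lemma 3.3 shows that $\kappa>0$. The theorem follows from (3.1). □
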